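# Sell or Hold over Many Stages: The approximation threshold for rational linear matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Assets are sold over $T$ stages at nonnegative, arbitrarily correlated prices, given by an explicit scenario tree. Each asset is a column of a rational matrix, and the columns sold must be linearly independent. The two-stage sell or hold problem is a special case. Selling in the best single stage is a $1/T$-approximation. We show that, unless NP = RP, the best ratio achievable in randomized polynomial time is $(1+o(1))\ln T/T$ as $T\to\infty$. An online rounding algorithm attains $(\ln T-7\ln\ln T-O(1))/T$. For every fixed $T\ge 3$, any constant ratio above $(1+\ln(2T+1))/T$ is NP-hard. The same asymptotic threshold holds for the intersection of any fixed number of rational linear matroids.

## 1 Introduction

A seller holds $n$ assets and observes a new price vector at each of $T$ stages. The distribution of the price process is known, and sales are irrevocable. Not every combination of assets may be sold: the assets are columns of a rational matrix, and those sold must be linearly independent. Cardinality constraints and forests in a graph are examples. The seller wants to maximize expected revenue. We call this the multistage sell or hold problem (MSHP).

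He, Ahmed and Nemhauser [13] introduced the case of two stages and a cardinality constraint, as a simple example of an easy problem that uncertainty makes hard. They proved NP-hardness and observed that selling everything in the better stage is a $\frac12$-approximation. The same factor appears for two-stage matchings [15] and spanning trees [7]. Zhou, Gu, Du and Sun [20] recently gave an approximation scheme for the problem of [13], and ruled out two-stage ratios above $\frac45$ for binary matroids. With $T$ stages the one-stage rule guarantees $1/T$. We know of no better earlier guarantee for MSHP in terms of $T$ alone, and of no earlier hardness bound that tends to zero with $T$.

For several covering problems, a loss linear in $T$ [19] was later removed entirely [5]. One might hope for the same here, since constant factors are known in neighbouring models. Matroid prophet inequalities [14] give one when prices are independent. Naor, Srinivasan and Wajc [16] round fractional solutions online with constant loss for cardinality constraints and bipartite $b$-matchings. Feldman, Kehne, Levin and Sarkar [9] do so for every matroid, but may revoke earlier choices. Without revocation, Buchbinder, Naor, Ravi and Singh [4] round online in matroids, for a different objective, with a loss that grows with the instance size.

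We show that for MSHP on an explicit scenario tree, the one-stage rule can be improved by a factor $(1+o(1))\ln T$, and by no more unless NP = RP. Both bounds come from one recurrence. Suppose that past sales block a fraction $p$ of the directions that may be wanted later. Selling an $\alpha$ fraction of a fractional solution then blocks, at best, a further fraction of about $\alpha p+\Theta(\alpha^2)$ in the worst case. This can continue for about $\alpha^{-1}\ln(1/\alpha)$ stages, which gives $\alpha\approx\ln T/T$.

The result is asymptotic. We have not optimized constants, and our guarantee exceeds $1/T$ only for very large $T$. The algorithm uses angles between subspaces, so it does not cover matroids over finite fields or matroids given by an oracle. The hardness result concerns the whole class of linear matroids, and is not claimed for cardinality constraints or forests.

Section 2 formulates MSHP. Section 3 proves the hardness bound. Section 4 establishes two lemmas on random subspaces, and Section 5 uses them to obtain the matching algorithm.

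## 2 Two Formulations for MSHP

### 2.1 A multistage stochastic programming model

Asset $i\in[n]=\{1,\dots,n\}$ is a nonzero vector $v_i\in\mathbb Z^d$. The input lists a rooted tree whose root is at stage 1 and whose leaves are at stage $T$. Node $\nu$ has a rational probability $\Pr(\nu)$ of being reached and a rational price vector $c^\nu\ge0$.

A policy chooses a set $S^\nu$ at each node. Along every root-leaf path, these sets must be disjoint and their union must be linearly independent. The revenue is $\sum_\nu\Pr(\nu)\sum_{i\in S^\nu}c^\nu_i$, and OPT is its maximum. Requiring a base to be sold changes nothing, because one can be completed at the last stage. The problem of [13] is the case $T=2$ and $v_i=(1,i,\dots,i^{k-1})$.

For a subspace $F\subseteq\mathbb R^d$, write $x(F)=\sum_{i:v_i\in F}x_i$. By Edmonds' theorem [18], the convex hull of the independent sets is
$$P=\{x\ge 0:\ x(F)\le\dim F\text{ for every subspace }F\},$$
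and $P$ can be separated in polynomial time. Hence the following relaxation is polynomially solvable:
$$\mathrm{LP}=\max\Big\{\sum_\nu\Pr(\nu)\,c^\nu\!\cdot x^\nu:\ x^\nu\ge0,\ \ \sum_{\nu\in\mathcal R}x^\nu\in P\text{ for every root-leaf path }\mathcal R\Big\}.\tag{1}$$

### 2.2 A subspace model

Past sales affect the future only through their span $W$. If the assets wanted later span $A$, then $\dim(A\cap W)$ units of sale have been lost. The fractional counterpart of this loss is the *excess*
$$e_A(x)=\max_{F\supseteq A}\ \{x(F)-\dim F+\dim A\}\ \ge 0,$$
where $F$ ranges over subspaces. It is nondecreasing in $x$.

**Lemma 1.** *Let $A$ be a subspace.*

*(a) If $x^1,\dots,x^T\ge0$ and $\sum_tx^t\in P$, then $\sum_te_A(x^t)\le\dim A$.*

*(b) For every $z\ge0$ there is a random set $X$ of assets, linearly independent modulo $A$, with $\Pr[i\in X]\le z_i$ for all $i$ and $\sum_i(z_i-\Pr[i\in X])=e_A(z)$.*

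*Proof.* (a) Let $F_t$ attain $e_A(x^t)$, and put $F=\sum_tF_t$. Then
$$\sum_tx^t(F_t)\le\sum_tx^t(F)\le\dim F\le\dim A+\sum_t(\dim F_t-\dim A).$$

(b) Let $r_A$ be the rank function modulo $A$. By Edmonds' formula [18], the largest coordinate sum of a point $z'\le z$ in the polytope of that matroid is
$$\min_{Y\subseteq[n]}\Big\{r_A(Y)+\sum_{i\notin Y}z_i\Big\}=\sum_iz_i-e_A(z).$$
Write a maximizer $z'$ as a convex combination of independent sets. $\square$

## 3 Complexity of MSHP

**Theorem 1.** *Fix $T\ge3$ and a sufficiently small $\epsilon>0$. It is NP-hard to distinguish $T$-stage instances of MSHP with $\mathrm{OPT}\ge T-\epsilon$ from those with $\mathrm{OPT}\le1+\ln(2T+1)+\epsilon$.*

In the reduction, each sale equates a variable with a sum of other variables. In a yes-instance the seller can direct every sale to a small set of variables that remain free. In a no-instance the sales must hit blocked variables about as often as random choices would.

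### 3.1 A gap problem

A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with maps $\pi_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every $\xi>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances (*yes*) from those in which every labeling satisfies at most a $\xi$ fraction of the edges (*no*) [1, 8, 17]. The next lemma uses the standard technique of dictator sets and list decoding [8, 12].

**Lemma 2.** *For every $\delta\in(0,1)$ there are constants $\xi,Q,L$ and a polynomial-time map from Label Cover instances with soundness $\xi$ to a set $\Omega$ and a multiset $\mathcal T$ of tests. Each test $\tau$ is a list of functions $\tau_1,\dots,\tau_L:[Q]\to\Omega$. The following properties hold.*

*(Y) In the yes case there is $\Omega_0\subseteq\Omega$ with $|\Omega_0|\le\delta|\Omega|$ such that every test has an $s\in[Q]$ with $\tau_l(s)\in\Omega_0$ for all $l$.*

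*(N) In the no case, let $J$ be any nonempty finite set and let $B\subseteq\Omega\times J$ have density $\beta$. For independent uniform $\tau\in\mathcal T$ and $\iota_1,\dots,\iota_L\in J$,*
$$\mathbb E\max_{s\in[Q]}\Big|\frac1L\sum_{l=1}^L\mathbf 1_B(\tau_l(s),\iota_l)-\beta\Big|\le\delta .$$

*Proof.* Put $w=\lceil1/\delta\rceil$, $\xi=\delta^3/(64w)$, $R=\lceil16/\delta^2\rceil$ and $L'=\lceil16|\Sigma|^2/\delta^2\rceil$. Let $\Omega=V\times[w]^\Sigma$. For $z\in[w]^\Sigma$, let $z^\sigma$ be $z$ with coordinate $\sigma$ reset to 1.

A test is specified by vertices $u_1,\dots,u_R\in U$ and, for each $(r,l)\in[R]\times[L']$, an edge $e=u_rv$ and a string $z\in[w]^\Sigma$. Its function with index $(r,l)$ maps $s\in\Sigma^R$ to $(v,z^{\pi_e(s_r)})$. Thus $L=RL'$ and $Q=|\Sigma|^R$. We include one test for every specification.

For (Y), take a satisfying labeling $\lambda$. Let $\Omega_0=\{(v,z):z_{\lambda(v)}=1\}$ and $s_r=\lambda(u_r)$.

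For (N), let $f_v(z)$ be the fraction of $\iota\in J$ with $((v,z),\iota)\in B$. Put $m_v=\mathbb Ef_v(z)$ and $m_{v,\sigma}=\mathbb Ef_v(z^\sigma)$. The functions $(w\mathbf 1[z_\sigma=1]-1)/\sqrt{w-1}$ are orthonormal, so Bessel's inequality gives $\sum_\sigma(m_{v,\sigma}-m_v)^2\le w$. Hence the list
$$\Lambda_v=\{\sigma:|m_{v,\sigma}-m_v|>\delta/4\}$$
has at most $16w/\delta^2$ members.

Let $\theta_u$ be the maximum, over labels $\sigma$, of the fraction of edges $e=uv$ with $\pi_e(\sigma)\in\Lambda_v$. Give $u$ a maximizing label, and give $v$ a random label from $\Lambda_v$ when that list is nonempty. Soundness yields $\mathbb E\theta_u\le16w\xi/\delta^2=\delta/4$.

Let $m_u$ be the average of $m_v$ over the edges at $u$. By biregularity, $\mathbb Em_u=\beta$. Condition on $u_r=u$ and fix the value of $s_r$. The $L'$ indicators in group $r$ are independent, with a common mean within $\delta/4+\theta_u$ of $m_u$. The largest deviation of their average from its mean, over the $|\Sigma|$ values of $s_r$, has expectation at most $|\Sigma|/\sqrt{L'}\le\delta/4$. Finally,
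$$\mathbb E\Big|\frac1R\sum_rm_{u_r}-\beta\Big|\le \frac1{\sqrt R}\le\frac\delta4.$$
The four errors sum to at most $\delta$. $\square$

### 3.2 The reduction

Fix a rational $\delta\in(0,1/2)$ with $8T^2\delta\le\epsilon$, and apply Lemma 2. Set
$$m=\lceil1/\delta\rceil,\qquad M=\lceil(m+1)^2/\delta^2\rceil,\qquad H=2TMmLQ .$$

**Items.** For a modulus $\kappa$ and $j=0,\dots,m$, define
$$J_j=\mathbb Z_\kappa\times\prod_{0\le i<j}(\mathcal T\times J_i^L),\qquad X_j=\Omega\times J_j .$$
Elements of $X_j$ are the *items of level $j$*. The leading $\mathbb Z_\kappa$-coordinate of $J_j$ is called the *position*.

Thus an item $y\in X_j$ has a *colour* in $\Omega$ and a position. For each $i<j$ it also has a test $\tau$ and $L$ *pointers* $\iota_1,\dots,\iota_L\in J_i$, which define its *targets*
$$y[i,l,s]=(\tau_l(s),\iota_l)\in X_i\qquad(l\in[L],\ s\in[Q]).$$
An item has at most $mLQ$ targets, and they do not depend on its own colour or position.

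Stage $t$ has its own modulus $\kappa_t$ and its own set $X^t$ of items, which is the disjoint union of the levels $X^t_j$. Let $N_t=|X^t|$ and $N_{T+1}=0$. For $t=T,\dots,1$, take $\kappa_t$ to be the least multiple of $M$ with
$$\kappa_t\ge1+\big(H+(N_{t+1}+1)M^2(mL+1)^2\big)/\delta .\tag{2}$$
Since $|X^t_j|\ge\kappa_t|X^t_{j-1}|$, we have
$$H+\sum_{i<j}|X^t_i|\le2\delta|X^t_j|.\tag{3}$$
Number the items of stage $t$ by $1,\dots,N_t$, and divide them into $M$ *classes* according to position modulo $M$. Each class contains a $1/M$ fraction of every level.

**The tree.** Each node at stage $t$ carries a map $\phi$ from $X^t$ to the unit vectors of $\mathbb R^{X^1}$. At the root, each item maps to its own unit vector.

A *sample* $(j,i,l,b)$ at stage $t$ is drawn as follows. Choose $j,i'\in[m]$ and $l\in[L]$ independently and uniformly. Put $i=i'$ if $i'<j$, and $i=0$ otherwise. Then choose $b\in X^t_j$ uniformly. The *moving pointer* of the sample is the $l$-th pointer of $b$ for level $i$. Let $b^{+r}$ be the item obtained from $b$ by adding $r$ to the position of the moving pointer.

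A node at stage $t<T$ has one child for every outcome of $M$ independent samples $(j_k,i_k,l_k,b_k)$, with the corresponding transition probability. The map $\phi'$ of the child is
$$\phi'(r)=\phi(b_k^{+r})\qquad\text{if item }r\in X^{t+1}\text{ has class }k .$$

**Assets.** For every node $\nu$ at stage $t$, every item $y\in X_j^t$ with $j\ge1$, and every *option* $(s_0,\dots,s_{j-1})\in[Q]^j$, create an asset with vector
$$\phi(y)-\sum_{i<j}\sum_{l=1}^L\phi(y[i,l,s_i]),\tag{4}$$
unless this vector is zero. Its price is $1/(m|X^t_j|)$ at $\nu$ and zero at every other node.

Since $T,m,M,L,Q$ are constants, the instance has polynomial size.

### 3.3 Yes-instances

**Proposition 1.** *In the yes case, $\mathrm{OPT}\ge T-2T^2\delta$.*

*Proof.* Call an item *held* if it has level 0 or its colour is in $\Omega_0$. For each other item, sell the option supplied by (Y). All targets in that option are held.

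Call a transition from stage $t$ *separated* if the positions of $b_1,\dots,b_M$ and of all their pointers are pairwise at cyclic distance greater than $N_{t+1}$. Given the levels $j_k$, these are at most $M(mL+1)$ independent uniform positions. By (2), a transition is separated with probability at least $1-\delta$. The policy stops selling after the first transition that is not separated.

We claim that, until then, the vectors $\phi(y)$, $y\in X^t$, are linearly independent modulo the earlier sales. This is true at the root. If it is true at a node, we may treat the items there as free variables. Each sale expresses a different item that is not held as a sum of held items. The sales are therefore independent, and the held items form a basis of the quotient.

Consider the expression of $b_k^{+r}$ in this basis. If $b_k$ is held, the expression is $b_k^{+r}$ itself. Otherwise it is a sum of targets, one of which comes from the moving pointer and has its position shifted by $r$. Call $b_k^{+r}$ in the first case, or that target in the second, the *private item* of $r$. By separation, the private item occurs exactly once in the expression for $r$ and in no other expression. Hence the vectors $\phi'(r)$ are independent, which proves the claim.

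The policy is feasible and earns at least $1-\delta$ at each stage in which it sells. Its revenue is at least $T(1-\delta)(1-T\delta)\ge T-2T^2\delta$. $\square$

### 3.4 No-instances

**Proposition 2.** *In the no case, $\mathrm{OPT}\le1+\ln(2T+1)+8T^2\delta$.*

*Proof.* Fix a policy. We may assume that it never sells at price zero.

The *helpers* of a sample $(j,i,l,b)$ are the targets of $b$ that come from nonmoving pointers, together with all targets of the items $b[i,l,s]$, $s\in[Q]$. The latter do not depend on $s$, so there are at most $2mLQ$ helpers. They are unchanged when $b$ is replaced by $b^{+r}$.

At a node $\nu$, let $W$ be the span of the earlier sales. Let $Z$ be the span of the vectors of the helpers of all samples on the path to $\nu$. Then $\dim Z\le H$.

An item $y$ is *blocked* at $\nu$ if $\phi(y)\in W+Z$. It is *used* if it is not blocked and at least one of its options is sold at $\nu$. Let $\beta_j$ and $\gamma_j$ be the fractions of blocked and used items in level $j$, so that $\gamma_0=0$. Put
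$$\beta=\min_{0\le j\le m}\beta_j,\qquad\gamma=\frac1m\sum_{j=1}^m\gamma_j,\qquad g=\beta+\gamma\Big(\beta+\frac\gamma2\Big).$$
We have $g\le\beta+\gamma\le1$.

*Step 1: the revenue at $\nu$ is at most $\gamma+2\delta$.* The assets sold from level $j$ are independent modulo $W$. Modulo $W$, they lie in the span of $Z$, the used items of level $j$, and all items of lower levels. By (3), their number is at most $(\gamma_j+2\delta)|X^t_j|$. Multiply by the price and sum over $j$.

*Step 2: the value $\beta'$ of $\beta$ at a random child satisfies $\mathbb E(g-\beta')_+\le3\delta$.* For each used item $b$, fix one sold option $s(b)$. Call a sample $(j,i,l,b)$ *bad* if $b$ is blocked, or if $b$ is used and its target $f=b[i,l,s(b)_i]$ is blocked or used.

If $(j_k,i_k,l_k,b_k^{+r})$ is bad and $r$ has class $k$, then item $r$ is blocked at the child. This is clear when $b_k^{+r}$ is blocked. Otherwise, (4) shows that $\phi(b_k^{+r})$ equals $\phi(f)$ modulo the sales and helpers. Moreover, $\phi(f)$ lies in the span of the sales and helpers, either because $f$ is blocked or by (4) applied to $f$.

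Condition on $j$ and $i$, and apply (N) to the set of blocked or used items in $X^t_i$. The maximum over $s$ in (N) allows the option to depend on $b$. Hence a sample is bad with conditional probability at least $\beta_j+\gamma_j(\beta_i+\gamma_i)-\delta$. Averaging over $j$ and $i$ gives at least
$$\beta+\gamma\beta+\frac1{m^2}\sum_{1\le i<j\le m}\gamma_i\gamma_j-\delta\ \ge\ g-\frac1{2m}-\delta\ \ge\ g-2\delta .$$

For fixed $r$, replacing $b$ by $b^{+r}$ preserves the distribution of a sample. In any level of the child, the fraction of items $r$ whose shifted sample is bad is therefore an average of $M$ independent variables in $[0,1]$, one per class. Each has mean at least $g-2\delta$, and the average has standard deviation at most $1/\sqrt M$. There are $m+1$ levels, so
$$\mathbb E(g-\beta')_+\le2\delta+\frac{m+1}{\sqrt M}\le3\delta.$$

*Step 3: a potential function.* Let $c=1/(2T)$. We show that
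$$\gamma\le2c+\ln(g+c)-\ln(\beta+c).\tag{5}$$
This is immediate if $\gamma\le2c$. Otherwise put $u=\gamma-2c\in(0,1)$. Then $\beta+\gamma/2=\beta+c+u/2$ and $\beta+c\le1-u$. Therefore
$$\frac{g+c}{\beta+c}=1+\gamma\Big(1+\frac u{2(\beta+c)}\Big)\ge1+u+\frac{u^2}{2(1-u)}\ge e^u,$$
which is (5).

The function $\ln(\cdot+c)$ is increasing and $(1/c)$-Lipschitz on $[0,1]$. Step 2 thus gives $\ln(g+c)\le\mathbb E\ln(\beta'+c)+3\delta/c$ at every node that is not a leaf. Sum (5) along a random path, using $\beta\ge0$ at the root and $g\le1$ at the leaf. The expected sum of the values $\gamma$ is at most
$$2cT+\ln\frac{1+c}c+\frac{3T\delta}c=1+\ln(2T+1)+6T^2\delta .$$
Step 1 completes the proof. $\square$

Propositions 1 and 2 prove Theorem 1.

## 4 Two Lemmas on Random Subspaces

Given an inner product on $\mathbb R^d$, let $\Pi_F$ denote the orthogonal projection onto $F$, and let $\Pi_i$ denote the projection onto $\mathbb Rv_i$. Norms and the semidefinite order $\preceq$ refer to the same inner product. We will use the inequality
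$$\dim(A\cap W)\le\operatorname{tr}(\Pi_A\Pi_W).\tag{6}$$
Throughout this section, $W$ is the span of a random subset of the assets.

### 4.1 Choosing an inner product

The first lemma turns bounds on intersections into bounds on angles. The existence of such inner products is known from work of Barthe [2], Forster [10], and Bennett, Carbery, Christ and Tao [3]. Garg, Gurvits, Oliveira and Wigderson [11] compute them for explicitly listed subspaces. We include a proof because we can only sample $W$.

**Lemma 3.** *Let $y\in[0,1]^n$ and $s,\delta,\zeta\in(0,1]$ be rational. Suppose that*
$$\mathbb E\dim(A\cap W)+y(A)\le s\dim A\qquad\text{for every subspace }A .$$
*With probability at least $1-\zeta$, one can find a rational inner product for which*
$$\mathbb E\,\Pi_W+\sum_iy_i\Pi_i\preceq(s+\delta)I .$$
*The time and the number of independent samples of $W$ are polynomial in the input size, $1/\delta$ and $\log(1/\zeta)$.*

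*Proof.* We seek an inner product of the form $(Gu)^\top(Gu')$. Within this proof, norms and the projections $\Pi^\circ$ are the standard ones. It suffices to find an invertible $G$ with
$$S(G):=\mathbb E\,\Pi^\circ_{GW}+\sum_iy_i\Pi^\circ_{\mathbb RGv_i}\preceq(s+\delta)I .$$

Start with $G=I$. By sampling, compute a symmetric estimate $\hat S$ within $\delta/4$ of $S(G)$ in operator norm, rounded so that its bit size does not depend on $G$. If $\hat S\preceq(s+3\delta/4)I$, stop. Otherwise, symmetric Gaussian elimination gives a rational $u$ of polynomial size that violates this inequality, and so $u^\top S(G)u\ge(s+\delta/2)\|u\|^2$. Replace $G$ by $(I-\frac\delta8\Pi^\circ_{\mathbb Ru})G$ and repeat. Throughout, $\det G>0$ and $\|G\|\le1$.

For a rational subspace $F$, let $\operatorname{vol}_G(F)$ be the covolume of the lattice $G(F\cap\mathbb Z^d)$, with value 1 for $F=\{0\}$. Define
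$$\Phi(G)=\mathbb E\ln\operatorname{vol}_G(W)+\sum_iy_i\ln\operatorname{vol}_G(\mathbb Rv_i)-s\ln\det G .$$
Initially $\Phi\le(d+n)\ln\max_i\|v_i\|$.

Put $\theta=1-(1-\delta/8)^2\in[\delta/8,\delta/4]$. An update multiplies $\operatorname{vol}_G(F)^2$ by $1-\theta\|\Pi^\circ_{GF}u\|^2/\|u\|^2$ and multiplies $(\det G)^2$ by $1-\theta$. It therefore changes $\Phi$ by at most
$$\tfrac12\big[-\theta(s+\delta/2)+s(\theta+\theta^2)\big]\le-\delta^2/64 .$$

To bound $\Phi$ from below, let $\lambda_1\le\dots\le\lambda_d\le1$ be the successive minima of $G\mathbb Z^d$. Let independent vectors $Gb_1,\dots,Gb_d$ attain them, and put $A_k=\operatorname{span}(b_1,\dots,b_k)$.

Suppose that $\dim F=r$ and that $\dim(A_k\cap F)$ increases at $k_1<\dots<k_r$. Any $j$ independent vectors of $F$ include one outside $A_{k_j-1}$. So the $j$-th successive minimum of $G(F\cap\mathbb Z^d)$ is at least $\lambda_{k_j}$. By Minkowski's second theorem [6], the product of the successive minima of a rank-$r$ lattice is at most $r^{r/2}$ times its covolume. Thus
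$$\ln\operatorname{vol}_G(F)\ge\sum_j\ln\lambda_{k_j}-\frac r2\ln d .$$

Put $m_k=\mathbb E\dim(A_k\cap W)+y(A_k)\le sk$ and $\lambda_{d+1}=1$. Summation by parts gives
$$\Phi(G)+s\ln\det G+\frac d2\ln d\ \ge\ \sum_{k=1}^dm_k(\ln\lambda_k-\ln\lambda_{k+1})\ \ge\ s\sum_{k=1}^d\ln\lambda_k .$$
Hadamard's inequality gives $\prod_k\lambda_k\ge\det G$. Hence $\Phi\ge-\frac d2\ln d$.

If all estimates are accurate, the procedure therefore stops after polynomially many updates. We terminate it at that bound in any case. Each update adds polynomially many bits to $G$. By Hoeffding's inequality, applied entrywise, polynomially many samples make all estimates accurate with probability at least $1-\zeta$. $\square$

### 4.2 The rate of blocking

Fix an inner product and $\eta\in(0,1)$. Call asset $i$ *eligible* for $W$ if $\operatorname{tr}(\Pi_W\Pi_i)\le\eta^2/4$, that is, if $v_i$ is nearly orthogonal to $W$. In particular, $v_i\notin W$. Selling an eligible asset increases $\dim(A\cap W)$ by one if $v_i\in A+W$, and leaves it unchanged otherwise. The next lemma bounds the mass of the assets that increase it.

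**Lemma 4.** *Let $x\ge0$, $\Gamma=\sum_ix_i\Pi_i$ and $\mu,q>0$, and suppose that*
$$\mathbb E\,\Pi_W+\mu\Gamma\preceq qI .\tag{7}$$
*Let $A$ be any subspace, and put $K=\dim A$ and $D=\mathbb E\dim(A\cap W)$. Let $b(W)$ be the sum of $x_i$ over the eligible assets with $v_i\in A+W$. Then*
$$(1-\eta)\,\mathbb E\,b(W)\le e_A(x)+\Big(1+\frac q\mu\Big)(qK-D).$$

*Proof.* Let $u_i=v_i/\|v_i\|$ and $z_i=x_i\|\Pi_Au_i\|^2$. Put $\bar z=\sum_iz_i=\operatorname{tr}(\Pi_A\Gamma)$.

Fix $W$, and let $U=(A+W)\cap W^\perp$. If $i$ is counted in $b(W)$, then $u_i=\Pi_Uu_i+\Pi_Wu_i$ with $\|\Pi_Wu_i\|\le\eta/2$. The vectors $(I-\Pi_A)u_i$ and $(I-\Pi_A)\Pi_Uu_i$ have norm at most 1 and are within distance $\eta/2$. Their squared norms thus differ by at most $\eta$, and so
$$1-\eta\le\|\Pi_Au_i\|^2+\|(I-\Pi_A)\Pi_Uu_i\|^2 .$$
Multiply by $x_i$ and sum. Since (7) implies $\Gamma\preceq(q/\mu)I$, we obtain
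$$(1-\eta)\,b(W)\le z(A+W)+\frac q\mu\operatorname{tr}\big(\Pi_U(I-\Pi_A)\big).\tag{8}$$

Consider the second term. We have $\dim U=K-\dim(A\cap W)$. Since $\Pi_U+\Pi_W=\Pi_{A+W}$, we also have $\operatorname{tr}(\Pi_U\Pi_A)=K-\operatorname{tr}(\Pi_W\Pi_A)$. By (7), $\mathbb E\operatorname{tr}(\Pi_W\Pi_A)\le qK-\mu\bar z$. Hence
$$\frac q\mu\,\mathbb E\operatorname{tr}\big(\Pi_U(I-\Pi_A)\big)\le\frac q\mu(qK-D)-q\bar z .\tag{9}$$

For the first term, apply Lemma 1(b) to $z$, drawing $X$ independently of $W$. Let $F=A+\operatorname{span}\{v_i:i\in X\}$, which has dimension $K+|X|$. Since $A\subseteq F$, we have $F\cap(A+W)=A+(F\cap W)$. As $X$ is independent modulo $A$, comparing dimensions gives
$$|\{i\in X:v_i\in A+W\}|\le\dim(F\cap W)-\dim(A\cap W).$$
By (6) and (7), the expectation over $W$ of the right side is at most $q(K+|X|)-D$. Also $\mathbb E|X|\le\bar z$ and $e_A(z)\le e_A(x)$. Therefore
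$$\mathbb E\,z(A+W)\le e_A(x)+qK-D+q\bar z .\tag{10}$$
Substitute (9) and (10) into the expectation of (8). The terms $q\bar z$ cancel. $\square$

When $D\approx pK$, $\mu=\eta p$ and $q\approx(1+\eta)p$, the last term in Lemma 4 is about $pK$. The coefficient 1 here is what makes the algorithm match Theorem 1.

## 5 A $(1-o(1))\frac{\ln T}{T}$-Approximation Algorithm for MSHP

For $T\ge2$, define
$$\ell=\lceil\ln T\rceil,\qquad\rho_T=\frac{\ln T-7\ln\ell-15}{T}.$$
There is nothing to prove when $\rho_T\le0$, so assume that $\rho_T>0$. Set
$$\eta=\frac1\ell,\qquad a=\lfloor\ln T-7\ln\ell-12\rfloor,\qquad\alpha=\frac aT,\qquad p_t=\frac{8\alpha}{\eta^3}\big(1+(1+7\eta)\alpha\big)^{t-1}.$$
Then $\eta\le1/10$, $\eta a\le1$ and $a-2\ge T\rho_T$. For $t\le T+1$,
$$\frac{8\alpha}{\eta^3}\le p_t\le\frac{8\ell^4}Te^{a+7}\le8e^{-5}\eta^3\le\frac{\eta^3}8 .\tag{11}$$

The algorithm receives nonnegative rational vectors $x^1,\dots,x^T$ with $\sum_tx^t\in P$, one per stage. The sequence is fixed in advance but is not known to the algorithm.

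**Algorithm 1** Online rounding

1. Set $W=\{0\}$. For $t=1,\dots,T$, receive $x^t$ and perform Steps 2 and 3.
2. Apply Lemma 3 to the distribution of $W$, with $y=\eta p_tx^t$, $s=(1+\eta)p_t$, $\delta=\eta^2p_t/2$ and $\zeta=\eta/T$. Obtain each sample by simulating Step 3 of the earlier stages, with their stored inner products and fresh random choices. Store the new inner product.
3. Repeat the following round $n$ times. Propose asset $i$ with probability $\alpha x^t_i/n$, and propose nothing with the remaining probability. If the proposed asset is eligible for $W$ in the new inner product, sell it and replace $W$ by $W+\mathbb Rv_i$.

**Proposition 3.** *Algorithm 1 runs in time polynomial in $T$ and the input size, and always sells an independent set. It sells asset $i$ at stage $t$ with probability at least $\rho_Tx^t_i$.*

*Proof.* An eligible asset is never in $W$, so the sales are independent and no asset is sold twice. We have $1/\delta\le T$, and a simulation uses only stored inner products. The running time is therefore polynomial.

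Let $W_t$ be the span before stage $t$. The inner products are computed independently of the proposals in the actual run. We condition on them, and take expectations over those proposals. We prove by induction that, if the first $t-1$ calls in Step 2 succeed, then every subspace $A$ satisfies
$$\mathbb E\dim(A\cap W_t)\le(p_t-2\alpha)\dim A+2\alpha\sum_{t'<t}e_A(x^{t'}).\tag{12}$$
This is clear for $t=1$.

Assume (12), and abbreviate
$$p=p_t,\quad x=x^t,\quad\mu=\eta p,\quad q=(1+\eta+\eta^2)p,\quad h=\alpha/n,\quad\Gamma=\sum_ix_i\Pi_i .$$
By Lemma 1(a), the right side of (12) is at most $p\dim A$. Since $x\in P$, the hypothesis of Lemma 3 holds. Suppose that the call at stage $t$ succeeds. Then
$$\mathbb E\,\Pi_{W_t}+\mu\Gamma\preceq(q-\eta^2p/2)I,\qquad\text{and hence}\qquad\Gamma\preceq(2/\eta)I .$$

*Condition (7) holds throughout the stage.* Selling an eligible asset $i$ increases $\Pi_W$ by
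$$\frac{(I-\Pi_W)\Pi_i(I-\Pi_W)}{1-\operatorname{tr}(\Pi_W\Pi_i)}\preceq2(I-\Pi_W)\Pi_i(I-\Pi_W).$$
Given $W$, the expected increase in one round is at most $2h(I-\Pi_W)\Gamma(I-\Pi_W)\preceq(4h/\eta)I$. Over $n$ rounds it is at most $(4\alpha/\eta)I$, and $4\alpha/\eta\le\eta^2p/2$ by (11). So (7) holds before every round.

*The probability of a sale.* By (7), (11) and Markov's inequality, asset $i$ is ineligible in a given round with probability at most
$$4q/\eta^2\le8p/\eta^2\le\eta.\tag{13}$$
Sales of $i$ in different rounds are disjoint events. Hence $i$ is sold at stage $t$ with probability at least $(1-\eta)\alpha x_i$.

*The induction step.* Fix $A$, and put $K=\dim A$. Let $\bar D$ be the right side of (12), so that $(p-2\alpha)K\le\bar D\le pK$. Let $D_j$ be the value of $\mathbb E\dim(A\cap W)$ after $j$ rounds, and put $C=1+q/\mu=(1+\eta)^2/\eta$. Lemma 4 gives
$$D_{j+1}\le D_j+\frac h{1-\eta}\big[e_A(x)+C(qK-D_j)\big].$$
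By (11), $\alpha\le\eta^6/64$, so $hC\le1-\eta$. The right side is therefore nondecreasing in $D_j$. Since $D_0\le\bar D$, induction on $j$ gives $D_j\le\bar D+jhR$, where
$$R=\frac{e_A(x)+C(qK-\bar D)}{1-\eta}\ge0 .$$
Using (11) again, $qK-\bar D\le(q-p+2\alpha)K\le\eta(1+2\eta)pK$. For $\eta\le1/10$ we have $(1+\eta)^2(1+2\eta)\le(1+7\eta)(1-\eta)$. Thus
$$R\le2e_A(x)+(1+7\eta)pK.$$
The inequality $D_n\le\bar D+\alpha R$ now yields (12) for $t+1$.

It follows that each call succeeds with conditional probability at least $1-\eta/T$, given that the earlier calls did. All calls therefore succeed with probability at least $1-\eta$. The unconditional probability of selling $i$ at stage $t$ is at least
$$(1-\eta)^2\alpha x^t_i\ge\frac{a-2}Tx^t_i\ge\rho_Tx^t_i.\qquad\square$$

**Theorem 2.** *There is a randomized polynomial-time algorithm for MSHP, with $T$ part of the input, that returns a policy of expected revenue at least $\rho_T\,\mathrm{LP}\ge\rho_T\,\mathrm{OPT}$.*

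*Proof.* Solve (1). Visit the nodes from the root downward. At each node $\nu$, perform one stage of Algorithm 1 with input $x^\nu$, continuing from the state at the parent of $\nu$. Along each path this is a run of Algorithm 1 on a fixed sequence. Proposition 3 gives $\Pr[i\in S^\nu]\ge\rho_Tx^\nu_i$. Multiply by $\Pr(\nu)c_i^\nu$ and sum. $\square$

Since almost every proposal is accepted, several constraints can be combined at little cost.

**Corollary 1.** *Suppose that the assets sold must be independent in each of $k$ linear matroids, given by rational matrices. Then MSHP has a randomized polynomial-time $(\rho_T-\frac{k-1}T)$-approximation algorithm.*

*Proof.* We may assume that the ratio is positive, so $k\eta<1$. Solve (1) with the constraints of all $k$ matroids. Run one copy of Algorithm 1 for each matroid, with common proposals and $\zeta=\eta/(kT)$. Each copy updates its own subspace whenever the proposed asset is eligible for it. An asset is actually sold only if it is eligible in every copy, so the sales are feasible.

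Each copy, viewed alone, is a run of Algorithm 1. By (13) and a union bound, asset $i$ is sold at stage $t$ with probability at least
$$(1-\eta)(1-k\eta)\alpha x^t_i\ge\frac{a-k-1}{T}\,x_i^t\ge\Big(\rho_T-\frac{k-1}T\Big)x_i^t.\qquad\square$$

**Corollary 2.** *Assume that $\mathrm{NP}\ne\mathrm{RP}$, and fix $k\ge1$. Let $\rho^*(T)$ be the supremum of the ratios achievable in randomized polynomial time for $T$-stage MSHP with $k$ rational linear matroids. For $T\ge3$,*
$$\ln T-7\ln\ln T-O_k(1)\ \le\ T\rho^*(T)\ \le\ 1+\ln(2T+1).$$
*In particular, $\rho^*(T)=(1+o(1))\ln T/T$ as $T\to\infty$.*

*Proof.* The lower bound is Corollary 1. For the upper bound, take $k$ copies of the matroid in Theorem 1. For small $\epsilon$, an algorithm with a larger ratio would, on a yes-instance, return with constant probability a policy of revenue above $1+\ln(2T+1)+\epsilon$. No such policy exists in a no-instance. The revenue of a policy can be computed exactly, so NP = RP would follow. $\square$

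## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, Journal of the ACM, 45 (1998), pp. 501–555.

[2] F. Barthe, *On a reverse form of the Brascamp–Lieb inequality*, Inventiones Mathematicae, 134 (1998), pp. 335–361.

[3] J. Bennett, A. Carbery, M. Christ, and T. Tao, *The Brascamp–Lieb inequalities: finiteness, structure and extremals*, Geometric and Functional Analysis, 17 (2008), pp. 1343–1415.

[4] N. Buchbinder, J. Naor, R. Ravi, and M. Singh, *Approximation algorithms for online weighted rank function maximization under matroid constraints*, arXiv:1205.1477, 2012.

[5] J. Byrka and A. Srinivasan, *Approximation algorithms for stochastic and risk-averse optimization*, SIAM Journal on Discrete Mathematics, 32 (2018), pp. 44–63.

[6] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, 1959.

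[7] B. Escoffier, L. Gourvès, J. Monnot, and O. Spanjaard, *Two-stage stochastic matching and spanning tree problems: polynomial instances and approximation*, European Journal of Operational Research, 205 (2010), pp. 19–30.

[8] U. Feige, *A threshold of ln n for approximating set cover*, Journal of the ACM, 45 (1998), pp. 634–652.

[9] M. Feldman, G. Kehne, R. Levin, and S. Sarkar, *Dynamic contention resolution schemes*, arXiv:2609.21993, 2026.

[10] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, Journal of Computer and System Sciences, 65 (2002), pp. 612–625.

[11] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, *Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling*, Geometric and Functional Analysis, 28 (2018), pp. 100–145.

[12] J. Håstad, *Some optimal inapproximability results*, Journal of the ACM, 48 (2001), pp. 798–859.

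[13] Q. He, S. Ahmed, and G. L. Nemhauser, *Sell or hold: a simple two-stage stochastic combinatorial optimization problem*, Operations Research Letters, 40 (2012), pp. 69–73.

[14] R. Kleinberg and S. M. Weinberg, *Matroid prophet inequalities*, in Proceedings of the 44th Annual ACM Symposium on Theory of Computing, 2012, pp. 123–136.

[15] N. Kong and A. J. Schaefer, *A factor 1/2 approximation algorithm for two-stage stochastic matching problems*, European Journal of Operational Research, 172 (2006), pp. 740–746.

[16] J. Naor, A. Srinivasan, and D. Wajc, *Online dependent rounding schemes for bipartite matchings, with applications*, arXiv:2301.08680.

[17] R. Raz, *A parallel repetition theorem*, SIAM Journal on Computing, 27 (1998), pp. 763–803.

[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[19] C. Swamy and D. B. Shmoys, *Sampling-based approximation algorithms for multistage stochastic optimization*, SIAM Journal on Computing, 41 (2012), pp. 975–1004.

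[20] Y. Zhou, Y. Gu, D. Du, and H. Sun, *Two-stage matroid selection under distributional ambiguity and tail risk*, arXiv:2612.43634.
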